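# Near-Best Chebyshev Approximation of a Point Set by a Manifold with Constrained Reach and Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best Chebyshev approximation of a finite set in $\mathbf R^n$ by a closed $k$-dimensional manifold with reach at least $\tau$ (hence curvature at most $1/\tau$) and volume at most $V$. For fixed $k$ and $\varepsilon$ and bounded $V/\tau^k$, a randomized polynomial-time algorithm finds a manifold with reach at least $(1-\varepsilon)\tau$, volume at most $(1+\varepsilon)V$, and certified deviation at most $1+\varepsilon$ times the optimum. The dimension $n$ and the rational data points are arbitrary. The same holds for least-squares approximation. Under the randomized exponential time hypothesis, the degree of the polynomial in the Chebyshev case cannot be independent of $\varepsilon$, even for closed curves.

*AMS classification:* Primary 65D10; Secondary 41A50, 68W25, 90C22.

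*Key words and phrases:* Chebyshev approximation, Curvature constraints, Reach, Manifold fitting.

## 1. Introduction and Motivation

Streng and Wetterling [17] ask for a manifold that satisfies a curvature constraint and minimizes the largest distance from finitely many given points in $\mathbf R^n$. They analyse the first case, the straight line. Here we treat curves and manifolds whose curvature is bounded but need not vanish.

A curvature bound alone gives a trivial problem, since a sufficiently long curve can visit every point. We therefore bound the volume too. We express the curvature constraint through the reach, which also keeps different parts of the manifold apart. For manifolds of fixed dimension and bounded normalized volume, we solve the resulting problem globally in randomized polynomial time, with an arbitrarily small relative loss in deviation, reach, and volume.

There are three difficulties. The optimal deviation may be zero or exponentially small, so searching a net of manifolds does not give a relative error bound in polynomial time. The points need not be dense in the manifold, so they need not reveal its tangent planes or its topology. Finally, $n$ is not fixed.

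Section 2 states the results. In Section 3 we glue almost compatible patches into a manifold with almost no loss of reach. Section 4 shows that compatibility follows from a bounded number of distance conditions. Section 5 provides a small spline space and a method for the resulting nonconvex inequalities. The algorithm is given in Section 6 and the lower bound in Section 7.

For straight lines in unbounded dimension the exact problem is NP-hard [14]. Flats of fixed dimension can be approximated within $1+\varepsilon$ in linear time [12], [15]. For curved manifolds the closest work is that of Fefferman, Mitter, and Narayanan [10]. They use the same constraints with the mean-square deviation, and their test loses a constant factor depending on $k$ in each of reach, volume, and deviation. Constructions from dense samples [8], [9] also lose constant factors; the reach guaranteed in [9] is $c\tau/k^6$. We know of no earlier polynomial-time algorithm that brings all three factors close to 1.

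Several of our tools have predecessors. Fefferman [7] obtained the factor $1+\varepsilon$ for interpolation by functions, where the coordinates are given and the problem is convex. Our slow blending of scales is related to his method, and to the reach-preserving smoothing of a known manifold in [5]. The gluing formula is adapted from [9], [10]. Random projections of manifolds are studied in [4], and the enumeration of a random sketch is used for low-rank approximation in [3].

## 2. Statement of the Problem

A *manifold* will be a nonempty compact $k$-dimensional $C^1$ submanifold of $\mathbf R^n$ without boundary, where $1\le k<n$. It need not be connected. Its *reach* is the supremum of all $\tau$ such that every point at distance less than $\tau$ has a unique nearest point on it. By [6, Theorem 4.18], $M$ has reach at least $\tau$ if and only if

$$\operatorname{dist}(q-p,T_pM)\le \frac{|q-p|^2}{2\tau}\qquad(p,q\in M).\tag{1}$$

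We also use the following consequence of [1, Theorem 3.4], applied to each component.

**(R)** A $C^4$ manifold has reach at least $\tau$ if its geodesics have curvature at most $1/\tau$ and every chord normal to it at both ends has length at least $2\tau$.

Let $\mathcal M(\tau,V)$ be the class of manifolds with reach at least $\tau$ and $k$-dimensional volume at most $V$. Let $P$ consist of distinct points $x_1,\dots,x_m$. For $e\in\mathbf R^m$ put $\operatorname{dev}(e)=\max_i|e_i|$. The problem is to determine

$$\Delta^*(\tau,V)=\inf_{M\in\mathcal M(\tau,V)}\Delta(M),\qquad \Delta(M)=\operatorname{dev}\big((\operatorname{dist}(x_i,M))_i\big).\tag{2}$$

In the least-squares version, $\operatorname{dev}(e)=(m^{-1}\sum e_i^2)^{1/2}$ instead.

**Example.** Let $V$ be the volume of a $k$-sphere of radius $\tau$. The Chebyshev optimum (2) differs from that for $k$-dimensional flats by at most $9(\operatorname{diam}P)^2/(2\tau)$. To see this, replace a flat by a tangent sphere, or use (1) to replace a manifold by a tangent plane. The problem of [17] is thus the limit $\tau\to\infty$ for $k=1$.

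**Theorem 1.** *Fix $k\ge1$, $\Lambda>0$, $0<\varepsilon<1$, and one of the two deviations. There is a randomized algorithm with the following properties. Its input consists of $n>k$, a finite set $P\subset\mathbf Q^n$, and positive rationals $\tau,V$ with $V\le\Lambda\tau^k$ and $\mathcal M(\tau,V)\neq\emptyset$. Its running time is polynomial in the binary length $L$ of the input. With probability at least $1/2$ it returns a manifold $M\subset\mathbf R^n$ and a number $\rho$ such that*

$$M\in\mathcal M\big((1-\varepsilon)\tau,(1+\varepsilon)V\big),\qquad \Delta(M)\le\rho\le(1+\varepsilon)\Delta^*(\tau,V).$$

*Every returned pair satisfies all these relations except possibly the last inequality.*

The manifold is specified by rational piecewise polynomial maps through formula (4) below. Repetition reduces the failure probability. If $\Delta^*=0$, a successful run interpolates $P$ exactly.

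The *randomized exponential time hypothesis* (cf. [13]) says that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT with $\nu$ variables in time $O(2^{\delta\nu})$.

**Theorem 2.** *Assume this hypothesis, and take $k=1$, $\Lambda=7$, and the Chebyshev deviation. For every $c$ there is an $\varepsilon>0$ for which no algorithm with the properties in Theorem 1 runs in time $O(L^c)$.*

In Sections 3–6 we scale to $\tau=1$. We fix a negative power $\sigma$ of 2, sufficiently small in terms of $k$ and $\varepsilon$, and put

$$\zeta=\sigma^{20},\qquad \eta=\sigma^{21},\qquad \Omega=[-16\sigma,16\sigma]^k.$$

The points of $\Omega\cap\eta\mathbf Z^k$ are called *nodes*. Derivatives are measured in the operator norm. In estimates involving $\sigma,\zeta,\eta$, the constants in $O(\cdot)$ depend only on $k$, and in particular not on $n$. Running times may depend on $k,\Lambda,\varepsilon$.

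## 3. Gluing Patches into a Manifold

A *patch system* consists of $C^4$ maps $\varphi_1,\dots,\varphi_N:\Omega\to\mathbf R^n$, with *centers* $c_a=\varphi_a(0)$ and *patches* $S_a=\varphi_a(\Omega)$, that satisfy the following conditions.

- **(A1)** $\|D^2\varphi_a\|\le1+\sigma$ and $\|D\varphi_a(0)^TD\varphi_a(0)-I\|\le\sigma$.
- **(A2)** The centers are at least $\sigma/2$ apart, and every point of every patch is within $5\sigma/4$ of a center.
- **(A3)** For $p=\varphi_a(u)$ and $q$ in any patch, $\operatorname{dist}(q-p,\operatorname{range}D\varphi_a(u))\le\frac12|q-p|^2+\sigma^4$.

Let $T_a=\operatorname{range}D\varphi_a(0)$, and let $Q_a$ be the orthogonal projection onto $T_a^\perp$. By (A1), the derivative of $(I-Q_a)(\varphi_a-c_a)$ is within $O(\sigma)$ of a fixed isometry. Hence $S_a-c_a$ is the graph of an $O(\sigma)$-Lipschitz map $f_a$ into $T_a^\perp$, whose domain contains the ball of radius $15\sigma$ in $T_a$. We have $f_a(0)=0$, and the chain rule gives $\|D^2f_a\|\le1+O(\sigma)$. For $|x-c_a|\le14\sigma$ put

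$$F_a(x)=Q_a(x-c_a)-f_a\big((I-Q_a)(x-c_a)\big).$$

Then

$$|F_a(x)|\le(1+O(\sigma))\operatorname{dist}(x,S_a),\quad DF_a=Q_a+O(\sigma),\quad \|D^2F_a\|\le1+O(\sigma).\tag{3}$$

Fix a piecewise polynomial $C^4$ function $\xi:[0,\infty)\to[0,1]$ that equals 1 on $[0,4]$ and 0 on $[9,\infty)$. Let $U$ be the union of the open balls $B(c_a,2\sigma)$. On $U$ define

$$\theta_a(x)=\frac{\xi(|x-c_a|^2/\sigma^2)}{\sum_b\xi(|x-c_b|^2/\sigma^2)},\qquad F=\sum_a\theta_aF_a.$$

Let $Q(x)$ be the spectral projection of $\sum_a\theta_a(x)Q_a$ for the eigenvalues greater than $1/2$. Finally, put

$$M=\{x\in U\mid Q(x)F(x)=0\},\qquad W=\sum_a\int_\Omega\theta_a(\varphi_a(u))\,du.\tag{4}$$

**Theorem 3 (Gluing).** *For every patch system, $M$ is a $C^4$ manifold with reach at least $1-O(\sigma)$ and volume $(1+O(\sigma))W$. Every point of every patch is within $3\sigma^4$ of $M$. If $x$ is within $\sigma/4$ of a patch, then*

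$$\operatorname{dist}(x,M)\le(1+O(\sigma))\max\{\operatorname{dist}(x,S_b)\mid |x-c_b|\le3\sigma\}.\tag{5}$$

**Proof.** *Compatibility.* Let $q$ be a point of any patch with $|q-c_b|\le14\sigma$. The point $p=q-F_b(q)$ lies in $S_b$, and $q-p$ is orthogonal to $T_b$ and has length $O(\sigma)$. Condition (A3) gives $(1-O(\sigma))|q-p|\le\frac12|q-p|^2+\sigma^4$. Thus

$$|F_b(q)|\le2\sigma^4.\tag{6}$$

Fix $a$, and call $b$ a neighbor if $|c_b-c_a|\le8\sigma$. Only neighbors contribute to $F$ and $Q$ on $U_a=U\cap B(c_a,5\sigma)$. By (6) their centers lie within $O(\sigma^2)$ of $c_a+T_a$, so by (A2) there are $O(1)$ of them. Hence $D^j\theta_b=O(\sigma^{-j})$ on $U_a$ for $j\le2$.

Apply (6) to the points $c_a+t+f_a(t)$ with $|t|\le5\sigma$. For each neighbor we get $Q_b(c_a-c_b)=O(\sigma^2)$ and $Q_bt=O(\sigma^2)$. Since $\dim T_a=\dim T_b$, it follows that $Q_b=Q_a+O(\sigma)$. Consequently $F_b(x)-Q_a(x-c_a)$ has $j$th derivative $O(\sigma^{2-j})$ on $U_a$ for $j=0,1,2$. The same is true with $F$ in place of $F_b$.

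Likewise $\sum\theta_bQ_b-Q_a$ has $j$th derivative $O(\sigma^{1-j})$. The formula

$$Q=\frac1{2\pi i}\oint_{|z-1|=1/2}\Big(zI-\sum\theta_bQ_b\Big)^{-1}dz$$

gives these bounds for $Q-Q_a$ too. In particular, $Q_a$ is injective on the range of $Q(x)$. So $M\cap U_a$ is the zero set of the $C^4$ map $G=Q_aQF$, and

$$G(x)=Q_a(x-c_a)+O(\sigma^2),\qquad DG=Q_a+O(\sigma),\qquad D^2G=O(1).\tag{7}$$

*Local graphs.* Write $x=c_a+t+y$ with $t\in T_a$ and $y\in T_a^\perp$. By (A2), the cylinder $|t|\le4\sigma$, $|y|\le\sigma/2$ lies in $U_a$. For each such $t$, the map $y\mapsto y-G(c_a+t+y)$ is a contraction of the ball $|y|\le\sigma/2$ with constant $O(\sigma)$. Its fixed point $g(t)$ satisfies, for $x$ in the cylinder,

$$|y-g(t)|\le(1+O(\sigma))|G(x)|\le(1+O(\sigma))|F(x)|.\tag{8}$$

By (7), $G$ has no zeros with $|y|>\sigma/2$, and $g$ is $C^4$ with $Dg=O(\sigma)$ and $D^2g=O(1)$. By (6) and (8), $|g-f_a|\le3\sigma^4$.

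Every point of $M$ has $|t|<2\sigma$ for some $a$. Thus $M$ is the union of these compact graphs and is a manifold without boundary. A point within $\sigma/4$ of a patch lies in one of the cylinders, by (A2) and (6). Both distance assertions now follow from (8), (6), and (3).

*Curvature.* For a neighbor $b$, the function $t\mapsto F_b(c_a+t+g(t))$ is $O(\sigma^4)$ on $|t|\le4\sigma$ and has second derivative $O(1)$. Taylor's formula with step $\sigma^2$ shows that its first derivative is $O(\sigma^2)$ on $|t|\le2\sigma$. At $x\in M\cap B(c_a,2\sigma)$, with unit tangent vector $v$, we therefore have

$$F_b(x)=O(\sigma^4),\qquad DF_b(x)v=O(\sigma^2).$$

The matrices $\theta_bQ$ have $j$th derivatives $O(\sigma^{-j})$, so

$$D^2G(v,v)=Q_aQ\sum_b\theta_bD^2F_b(v,v)+O(\sigma).$$

By (3) this vector has length at most $1+O(\sigma)$. The geodesic $\gamma$ with initial velocity $v$ satisfies $DG\,\gamma''=-D^2G(v,v)$ at $x$. Since $\gamma''$ is normal to $M$, (7) yields $|\gamma''|\le1+O(\sigma)$.

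*Reach.* Let $pq$ be a chord of length $d$ that is normal to $M$ at $p\in B(c_a,2\sigma)$. Then $d>\sigma$, because otherwise both ends would lie on the graph of $g$. Move $p$ to $S_a$ and $q$ to some patch, each by at most $3\sigma^4$. The tangent planes at the old and new positions of $p$ are both within $O(\sigma)$ of $T_a$. Thus (A3) gives $(1-O(\sigma))d\le d^2/2+O(\sigma^4)$, and so $d\ge2-O(\sigma)$. Now apply (R).

*Volume.* We have $\operatorname{vol}M=\sum_a\int_M\theta_a$. Each integral is at least a constant times $\sigma^k$. Replacing the graph of $g$ by that of $f_a$ changes $\theta_a$ by $O(\sigma^3)$, and the Jacobians of the parametrizations by $t$ and by $u$ are $1+O(\sigma)$. This proves the volume formula. ■

## 4. Patch Systems from Distances

**Lemma 1.** *Let $M^*$ have reach at least 1, let $p\in M^*$, and let $E:\mathbf R^k\to T_pM^*$ be a linear isometry. The points $x\in M^*$ with $|x-p|\le1$ and $|E^T(x-p)|<1/4$ form a graph*

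$$\psi(t)=p+Et+f(t),\qquad |t|<1/4,\qquad f(t)\perp T_pM^*.$$

*Here $f(0)=0$ and $Df(0)=0$, and for $R<1/4$ the derivative $Df$ has Lipschitz constant $(1+2R^2)^{3/2}$ on $|t|\le R$.*

**Proof.** Suppose $M^*$ contains such a graph over a ball about 0, with $\|Df\|\le S$. By (1),

$$|f(t')-f(t)-Df(t)(t'-t)|\le\tfrac12K|t'-t|^2,\qquad K=(1+S^2)^{3/2}.$$

For each unit vector $e$, both functions $K|t|^2/2\pm e^Tf(t)$ are therefore convex. Hence $Df$ is $K$-Lipschitz. For $S=1/2$ this gives $\|Df(t)\|\le\sqrt2|t|$, which is less than $1/2$ when $|t|\le1/4$.

Also by (1), any other point of $M^*$ with the same projection as $\psi(t)$ is at distance at least $4/\sqrt5$ from it. Starting near 0, compactness and the implicit function theorem thus continue the graph uniquely to radius $1/4$, and it contains all the points described. Finally take $S=\sqrt2R$. ■

Let $M^*\in\mathcal M(1,V)$. Choose a maximal set $p_1,\dots,p_N\in M^*$ with mutual distances at least $\sigma$. The balls $B(p_a,\sigma/2)$ are disjoint, so Lemma 1 gives $N=O(V\sigma^{-k})$. It also gives maps $\psi_a(t)=p_a+E_at+f_a^*(t)$ on $8\Omega$, whose derivatives have Lipschitz constant $1+O(\sigma^2)$. The sets $\psi_a(\Omega)$ cover $M^*$.

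**Lemma 2.** *Let $\varphi_a:\Omega\to\mathbf R^n$ be $C^4$ maps with $\|D^2\varphi_a\|\le1+\sigma/2$. Suppose that, for all $a,b$ and all nodes $u,u'$,*

$$\min\{3,|\varphi_a(u)-\varphi_b(u')|\}=\min\{3,|\psi_a(u)-\psi_b(u')|\}+O(\zeta).\tag{9}$$

*Then (9) holds for all $u,u'\in\Omega$, and the $\varphi_a$ form a patch system with $W\le(1+\sigma/2)V$. The inequalities (A1)–(A3) hold with a margin of at least $\sigma^4/2$.*

The maps $\varphi_a$ need not be close to the $\psi_a$. This is what permits a search in unbounded dimension.

**Proof.** Comparing the nodes $0$ and $\sigma e_j$ shows that $D\varphi_a=O(1)$. So (9) extends from the nodes to $\Omega$, and (A2) follows.

Condition (A3) is automatic for $|q-p|\ge2$. Otherwise let $p=\varphi_a(u)$ and $q=\varphi_b(u')$. Consider $q-p$ together with the $k$ coordinate difference quotients of $\varphi_a$ at $u$, taken with step $\sqrt\zeta$ inside $\Omega$. By polarization and (9), their Gram matrix differs by $O(\sqrt\zeta)$ from the corresponding matrix for $\psi$. The same holds when the quotients are replaced by partial derivatives. For $u=0$ this gives (A1).

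The squared distance in (A3) is a Lipschitz function of this Gram matrix, because its tangential block is close to $I$. The distance therefore differs from that for $\psi$ by $O(\zeta^{1/4})=O(\sigma^5)$. Now (1) gives (A3).

For the maps $\psi_a$ themselves, $W\le\operatorname{vol}M^*$, since their Jacobians are at least 1 and the $\theta_a$ sum to 1. Passing to $\varphi_a$ changes each integrand by $O(\zeta/\sigma)$, and hence changes $W$ by $O(V\zeta/\sigma)$. ■

## 5. Reduction to Finitely Many Inequalities

A uniform spline grid would be too large when the deviation is exponentially small. We refine only near the data and blend successive scales slowly.

**Lemma 3.** *Let $\Omega'$ be $\Omega$ or $4\Omega$, let at most $m$ points $w_i\in\Omega'$ be given, and let $0<s<1$. There are a partition of $\Omega'$ into cubes and real $C^4$ functions $\beta_l$ that are polynomials of degree at most 10 in each variable on each cube. The number of cubes and functions is $O(\eta^{-2k}m\log(2/s))$, and for rational data they can be constructed in polynomial time. They have the following property.*

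*Let $\varphi$ map $2\Omega'$ into a Euclidean space, and let $D\varphi$ have Lipschitz constant $K\le2$. Then there is a map $\tilde\varphi=\sum y_l\beta_l$, with all $y_l$ in the convex hull of the values of $\varphi$, such that on $\Omega'$*

$$\|D^2\tilde\varphi\|\le K+O(\eta),\qquad \|\tilde\varphi-\varphi\|_{C^1}=O(\eta),\qquad |\tilde\varphi(w_i)-\varphi(w_i)|\le s.$$

**Proof.** Let $B$ be the tensor product of centered quintic B-splines. It is nonnegative, of class $C^4$, and supported on $[-3,3]^k$. The operator

$$\mathcal S_hg(u)=\sum_{z\in\mathbf Z^k}g(hz)B(u/h-z)$$

reproduces affine functions and changes a quadratic only by a constant.

Write $\Omega'=[-R_0,R_0]^k$ and $R_j=2^{-j}R_0$. Let $J\ge1$ be minimal with $R_J\le s$. Mollify $\varphi$ with a smooth, even, nonnegative kernel of radius $\eta R_j$. The result has second derivative at most $K$ and third derivative $O(1/(\eta R_j))$. Apply $\mathcal S_h$ with $h=h_j=\eta^2R_j$, and call the outcome $g_j$. Taylor's formula gives

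$$g_j-\varphi=O(\eta^2R_j^2),\quad Dg_j-D\varphi=O(\eta R_j),\quad \|D^2g_j\|\le K+O(\eta).\tag{10}$$

Let $d(u)$ be the maximum-norm distance from $u$ to $\{w_i\}$. Put $\chi_0=1$, $\chi_{J+1}=0$, and

$$\chi_j(u)=\sum_{z:\ d(R_jz)\le9R_j}B(u/R_j-z)\qquad(1\le j\le J).$$

Then $\chi_j=1$ where $d\le6R_j$, and $\chi_j=0$ where $d\ge12R_j$. Thus $\chi_j=1$ on the support of $\chi_{j+1}$. Define

$$\tilde\varphi=\sum_{j=0}^J(\chi_j-\chi_{j+1})g_j.$$

Outside $\operatorname{supp}\chi_1$ this equals $g_0$. On $\operatorname{supp}\chi_j\setminus\operatorname{supp}\chi_{j+1}$, for $j\ge1$, it equals $\chi_jg_j+(1-\chi_j)g_{j-1}$. By (10), the terms of its second derivative that contain a derivative of $\chi_j$ are $O(\eta)$. The remaining terms are a convex combination of $D^2g_j$ and $D^2g_{j-1}$. The other estimates follow from (10) and $\tilde\varphi(w_i)=g_J(w_i)$.

Take as $\beta_l$ the functions $(\chi_j-\chi_{j+1})B(\cdot/h_j-z)$ that do not vanish identically on $\Omega'$. Partition the $j$th region into grid cubes of side $h_j$. Each level contributes $O(m\eta^{-2k})$ cubes and functions. ■

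For vector-valued maps we still have $\|D^2\varphi(u)\|=\max_{|v|\le1}|D^2\varphi(u)(v,v)|$. Markov's inequality, applied to scalar components, therefore gives each rational box a set of rational *control pairs* $(u,v)$, with $|v|\le1$, such that

$$\sup_{\rm box}\|D^2\varphi\|\le(1+\eta)\max_{(u,v)}|D^2\varphi(u)(v,v)|\tag{11}$$

for all polynomial maps of the above degree. The number of pairs depends only on $k$ and $\eta$.

We next recall two facts on a matrix $\Gamma$ with $d$ rows and independent random entries $\pm d^{-1/2}$. By [2] and the usual net argument, for a fixed subspace of dimension $O(1)$,

$$|(\Gamma y)^T\Gamma y'-y^Ty'|\le\eta|y||y'|\quad\text{for all }y,y'\text{ in the subspace},\tag{12}$$

except with probability $O(e^{-c\eta^2d})$, where $c>0$ is absolute. By Hoeffding's inequality, $|p^T\Gamma q|\le\eta|p||q|$ holds for fixed $p,q$ with a failure probability of the same form. Square roots will be replaced by rational numbers with relative error at most $\eta$. This affects only the constants in $O(\eta)$.

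Call $A(y)=b+\sum_l\alpha_ly_l$ a *form* in the unknowns $y_l\in\mathbf R^n$ if $b\in\mathbf Q^n$ and $\alpha_l\in\mathbf Q$. The next proof uses a familiar combination of Gram relaxation and random rounding; compare [16].

**Lemma 4.** *Consider a system with any number of upper bounds*

$$\sum_i\max_{A\in\mathcal A_i}|A(y)|^2\le\beta^2,$$

*where the $\mathcal A_i$ are finite sets of forms, and at most $q$ lower bounds $|A(y)|\ge\beta$. Each inequality has its own rational $\beta>0$. Suppose the system has binary length at most $L'$ and a solution of norm at most $2^{L'}$. For fixed $q$ and $\eta$, one can find in time polynomial in $L'$, with probability at least $3/4$, a rational solution of the system with every $\beta$ relaxed by a factor $1\pm O(\eta)$.*

**Proof.** A ball of bounded radius in $\mathbf R^d$ has a rational $\eta$-net of size $O(1/\eta)^d$, obtained from a grid of mesh $\eta/\lceil\sqrt d\rceil$. Let $C$ be a large absolute constant.

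Suppose $n\le C\eta^{-2}\log L'$. For each lower bound, enumerate a vector $e$ in such a net of the unit ball, and replace the bound by $e^TA(y)\ge(1-2\eta)\beta$. Relax the upper bounds by $1+\eta$. This gives polynomially many convex systems. One of them contains a ball of radius $2^{-\operatorname{poly}(L')}$ about the assumed solution, so the ellipsoid method [11] solves it.

Otherwise let $Y$ have columns $y_l$, introduce a symmetric matrix $X\succeq Y^TY$, and replace each $|A(y)|^2$ by

$$|b|^2+2b^TY\alpha+\alpha^TX\alpha.$$

All constraints are now convex. After relaxation by $1\pm\eta$, the feasible set contains a ball of radius $2^{-\operatorname{poly}(L')}$: start from the assumed solution and add a small multiple of $I$ to $Y^TY$. Find a feasible pair by the ellipsoid method, and factor $X-Y^TY=H^TH$.

Return the columns of $Y+\Gamma H$, where $\Gamma$ has $n$ rows. A form takes the value $(b+Y\alpha)+\Gamma H\alpha$. Its relaxed squared length was $|b+Y\alpha|^2+|H\alpha|^2$. By the two facts above, with probability at least $3/4$ all actual and relaxed squared lengths agree within a factor $1\pm O(\eta)$. ■

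## 6. The Algorithm

Choose a positive rational $\delta\le\sigma$ of polynomial binary length that does not exceed any distance between points of $P$. Put $r_0=\eta\delta^2/m$. Perform the following steps for every $r=r_0(1+\sigma)^j$, $j\ge0$, up to $3(1+\operatorname{diam}P)$. Write $s=\sigma\min\{r,1\}$.

1. *Project.* Let $n_0=\lceil C_0\log L\rceil$, with $C_0$ large in terms of $k,\Lambda,\varepsilon$. If $n\le n_0$, put $\Pi=I$. Otherwise let $\Pi$ be a random matrix as in (12) with $n_0$ rows. Let $\mathcal N$ be an $\eta$-net of the ball of radius 3 in the target space of $\Pi$.

2. *Enumerate.* Perform steps 3–6 for every choice of the following data:
   - a number $N$ within the bound of Section 4;
   - for each $a\le N$, a point $x_{i(a)}\in P$ and a power of two $\lambda_a$ in $[1,2(1+mr+2\sigma N)]$;
   - for each $a$ and each node $u$, a vector $z_{au}\in\Pi x_{i(a)}+\lambda_a\mathcal N$;
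   - for each $a$, a matrix $Z_a$ with $k$ columns from $\mathcal N$;
   - for all $a,b$ and nodes $u,u'$, a number $l_{au,bu'}\in[0,3]\cap\eta\mathbf Z$.

3. *Assign parameters.* Call $x_i$ *far* if $\min_{a,u}|\Pi x_i-z_{au}|\ge2\sigma^3$. In that case choose a minimizing pair $(a,u)$, and put $I_i=\{a\}$ and $w_{ai}=u$. Otherwise call $x_i$ *near*, and put
$$I_i=\{a\mid|\Pi x_i-z_{a0}|\le4\sigma\},\qquad w_{ai}=Z_a^T(\Pi x_i-z_{a0})\quad(a\in I_i).$$
Discard the choice if some $I_i$ is empty or some $w_{ai}\notin\Omega$. Given maps $\varphi_a$, define $e_i=\max_{a\in I_i}|x_i-\varphi_a(w_{ai})|$. For a far point, include $\sigma^3$ in this maximum.

4. *Solve.* Let $\varphi_a$ range over the space of Lemma 3 for $\Omega$, the points $w_{ai}$, and $s$. Apply the algorithm of Lemma 4 to the following system in its coefficients, omitting vacuous lower bounds:
$$\begin{cases}|D^2\varphi_a(u)(v,v)|\le1+\sigma/4&\text{at all control pairs},\\ |\varphi_a(u)-\varphi_b(u')|\ge l_{au,bu'}-\zeta&\text{at all nodes},\\ |\varphi_a(u)-\varphi_b(u')|\le l_{au,bu'}+\zeta&\text{at nodes with }l_{au,bu'}<3,\\ \operatorname{dev}(e)\le r.\end{cases}\tag{13}$$
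The resulting family, if any, is a *candidate*.

5. *Correct.* Form a second candidate by adding to each $\varphi_a(u)$ the function
$$\sum_{i:\ a\in I_i}(x_i-\varphi_a(w_{ai}))\,B\big(20k(u-w_{ai})/\delta\big)/B(0).$$

6. *Test.* Accept a candidate if it is verified to be a patch system with $W\le(1+\sigma)V$ and
$$e_i<\sigma^3\ \text{ and }\ |x_i-c_b|\le3\sigma\quad\Longrightarrow\quad b\in I_i.\tag{14}$$

Return the manifold (4) of an accepted candidate with least $\operatorname{dev}(e)$. Return also a rational $\rho$ between $(1+\varepsilon/3)\operatorname{dev}(e)$ and $(1+\varepsilon/2)\operatorname{dev}(e)$.

The verification in step 6 is finite. A candidate is polynomial on polynomially many boxes, so (11) controls its second derivatives. Once (A1) is known, (A2), (A3), and $W$ involve Lipschitz functions of at most $2k$ variables, and only pairs at distance at most 3 matter. They can be evaluated on a grid depending only on $k$ and $\sigma$. This gives a test that accepts only valid candidates, and accepts all those that satisfy (14) and have the margins of Lemma 2.

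**Proof of Theorem 1.** *Running time and validity.* The numbers of patches and nodes are bounded in terms of $k,\Lambda,\varepsilon$, and $\mathcal N$ has polynomial size. So there are polynomially many choices in step 2. Each system (13) has polynomial length and a bounded number of lower bounds. The running time is therefore polynomial.

For an accepted candidate, Theorem 3 gives reach at least $1-O(\sigma)$ and volume at most $(1+O(\sigma))V$. It also gives

$$\operatorname{dist}(x_i,M)\le(1+O(\sigma))e_i.$$

If $e_i\ge\sigma^3$, this holds because the patches are within $3\sigma^4$ of $M$. Otherwise it follows from (14) and (5). Thus every returned pair has the required properties, apart from the upper bound on $\rho$.

To prove that bound, suppose $M^*\in\mathcal M(1,V)$ has $\Delta(M^*)\le(1-C_1\sigma)r$, where $C_1$ is large in terms of $k$. We show that, with probability at least $1/2$, a candidate with $\operatorname{dev}(e)\le(1+O(\eta))r$ is accepted.

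Write $d_i=\operatorname{dist}(x_i,M^*)$, so that $d_i\le mr$. Delete the components of $M^*$ that contain no nearest point to any $x_i$. By (1) the reach remains at least 1. Take $p_a,E_a,\psi_a$ as in Section 4. Each component has diameter at most $2\sigma N$, so $\operatorname{dist}(p_a,P)\le mr+2\sigma N$.

*A good projection.* Whenever $|x_i-p_a|\le5\sigma$, put $t_{ai}=E_a^T(x_i-p_a)$. A nearest point to $x_i$ lies on $\psi_a(\Omega)$, and $f_a^*$ has slope $O(\sigma)$. Hence

$$|x_i-\psi_a(t_{ai})|\le(1+O(\sigma))d_i.\tag{15}$$

Apply Lemma 3 to $f_a^*$, with $\Omega'=4\Omega$ and the points $t_{ai}$. Put $\tilde\psi_a(t)=p_a+E_at+\tilde f_a^*(t)$. Consider the following subspaces:

- the lines spanned by $x_i-\psi_a(u)$, for nodes $u$;
- the spans of $\operatorname{range}E_a$ and $x_i-\tilde\psi_a(t_{ai})$;
- for each cube, the span of $\operatorname{range}E_a$ and the polynomial coefficients of $\tilde f_a^*$ on that cube.

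There are polynomially many of them, they have dimension $O(1)$, and they do not depend on $\Pi$. With probability at least $3/4$, $\Pi$ satisfies (12) on all of them. Assume that it does.

*A good choice in step 2.* Let $x_{i(a)}$ be a point of $P$ nearest to $p_a$. Let $\lambda_a$ be the least power of two that is at least $\max\{1,|x_{i(a)}-p_a|\}$. Choose $z_{au}$ within $\eta\lambda_a$ of $\Pi\psi_a(u)$, and the columns of $Z_a$ within $\eta$ of those of $\Pi E_a$. Obtain $l_{au,bu'}$ by rounding $\min\{3,|\psi_a(u)-\psi_b(u')|\}$ down. Then, for all $i,a,u$,

$$|\Pi x_i-z_{au}|=(1+O(\eta))|x_i-\psi_a(u)|+O(\eta).$$

A far point therefore has $d_i\ge\sigma^3$ and $|x_i-\psi_a(w_{ai})|\le(1+\sigma)d_i$. A near point has $d_i\le3\sigma^3$ and

$$\{a\mid|x_i-p_a|\le\tfrac72\sigma\}\subseteq I_i\subseteq\{a\mid|x_i-p_a|\le5\sigma\}.\tag{16}$$

In particular, $I_i$ is nonempty.

*Feasibility.* The parameter errors can be much larger than $r$. We absorb them by a change of coordinates. Suppose $a\in I_i$ for some near point, so that $\lambda_a=1$. Put

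$$h_a(t)=Z_a^T(\Pi\tilde\psi_a(t)-z_{a0}).$$

On each listed subspace of the second or third kind belonging to $a$, we have $|Z_a^T\Pi y-E_a^Ty|=O(\eta)|y|$. Apply this to $\tilde\psi_a-p_a$ and its first two derivatives. It gives $\|h_a-\mathrm{id}\|_{C^2}=O(\eta)$ on $4\Omega$. Hence $h_a^{-1}$ exists on $2\Omega$ and satisfies the same estimate.

The map $\hat\psi_a=\tilde\psi_a\circ h_a^{-1}$ is thus within $O(\eta)$ of $\psi_a$, and its second derivative is at most $1+O(\sigma^2)$. For a near point with $a\in I_i$, the vector $x_i-\tilde\psi_a(t_{ai})$ is orthogonal to $\operatorname{range}E_a$. Therefore

$$|w_{ai}-h_a(t_{ai})|=|Z_a^T\Pi(x_i-\tilde\psi_a(t_{ai}))|=O(\eta)|x_i-\tilde\psi_a(t_{ai})|.$$

It follows that $w_{ai}=t_{ai}+O(\eta)$ lies in $\Omega$, and by (15)

$$|x_i-\hat\psi_a(w_{ai})|\le(1+O(\sigma))d_i+2s.$$

For all other $a$ put $\hat\psi_a=\psi_a$. Apply Lemma 3 to each $\hat\psi_a$, now with the points $w_{ai}$. The resulting maps are within $O(\eta)$ of the $\psi_a$ and satisfy the first three lines of (13). They also give $e_i\le(1+O(\sigma))d_i+3s$ for every $i$, and hence the last line if $C_1$ is large. Their coefficients have norm at most $2^{\operatorname{poly}(L)}$.

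*Acceptance.* With probability at least $3/4$, Lemma 4 now yields a candidate with $\operatorname{dev}(e)\le(1+O(\eta))r$. By (11) and (13), it satisfies the hypotheses of Lemma 2.

To check (14), let $e_i<\sigma^3$ and $|x_i-c_b|\le3\sigma$. Then $x_i$ is near. For $a\in I_i$ we have $|\varphi_a(w_{ai})-c_b|\le3\sigma+\sigma^3$. By (9), $|\psi_a(w_{ai})-p_b|\le3\sigma+2\sigma^3$. Since $|x_i-\psi_a(w_{ai})|=O(\sigma^3)$, (16) gives $b\in I_i$. The candidate is accepted, and the overall probability is at least $9/16$.

*Choice of $r$.* Translating any admissible manifold through $x_1$ shows that $\Delta^*\le\operatorname{diam}P$. If $\Delta^*\ge r_0$, one of the values tried satisfies $\Delta^*<(1-C_1\sigma)r$ and $r\le(1+O(\sigma))\Delta^*$. This proves the bound on $\rho$.

If $\Delta^*<r_0$, use a value $r\in[2r_0,3r_0]$. The candidate just obtained has $e_i\le4\eta\delta^2$ for all $i$, so no point is far. Each $\varphi_a$ is $(1+O(\sigma))$-Lipschitz, so for fixed $a$ the $w_{ai}$ are at least $\delta/2$ apart. The corrections in step 5 therefore have disjoint supports and $C^2$ norm $O(\eta)$. They make every $e_i$ zero. Lemma 2 and the verification of (14) apply to the corrected candidate as well. It is accepted, and $\rho=0$. ■

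## 7. The Dependence on the Accuracy

For straight lines the running time can be linear in the data for every fixed $\varepsilon$ [12], [15]. We now show that closed curves behave differently. The constants in this section are absolute.

**Proof of Theorem 2.** *From a formula to linear inequalities.* Fix a large integer $\ell$ and put $\mu=\ell^{-2}$. Divide the $\nu$ variables of a 3-CNF formula into $\ell$ groups of nearly equal size. A greedy binary code provides unit vectors $g_v\in\mathbf R^d$, with $d=O(\nu/\ell)$, one for each assignment $v$ of a group, whose pairwise inner products are at most $1/2$. Let $H$ be the convex hull of these vectors and 0.

For $y=\ell^{-1/2}(y_1,\dots,y_\ell)\in\mathbf R^{\ell d}$ impose

$$q^Ty_j\le\max_{g\in H}q^Tg,\qquad \sum_{j\in J}g_{v_j}^Ty_j\le|J|-\tfrac12.$$

The first inequality is imposed for all $j$ and all $q$ in a $\mu$-net of the unit sphere. The second is imposed whenever $|J|\le3$ and the assignments $(v_j)_{j\in J}$ falsify a clause. Normalize the inequalities as $q_i^Ty\le\beta_i$, with $|q_i|=1$ and $0\le\beta_i\le1$. For large $\nu$ they can be listed in time $2^{O(\nu\log\ell/\ell)}$.

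A satisfying assignment gives a solution of norm 1. Conversely, suppose that $q_i^Ty\le\beta_i+\mu$ for all $i$ and that $|y|>1-\mu$. Each $y_j$ is then within $O(\mu\sqrt\ell)$ of $H$. Comparing the sum of the squared norms with $\ell(1-\mu)^2$ gives $|y_j|^2\ge1-O(\ell^{-1/2})$ for every $j$. For nonnegative weights of sum at most 1,

$$\Big|\sum\lambda_vg_v\Big|^2\le\tfrac12\big(1+\max\lambda_v\big).$$

So each $y_j$ is within $O(\ell^{-1/2})$ of a single code vector. For large $\ell$, the second family of inequalities forces the corresponding assignment to satisfy the formula.

*From inequalities to points.* Choose $r>0$ small in terms of $\ell$, and put $t=r^{3/2}$ and $a=\sqrt{2(r+t)}$. In $\mathbf R\times\mathbf R^{\ell d}$ take the points

$$(a,0),\qquad(-a,0),\qquad\big(0,-(r-t\beta_i)q_i\big)\quad\text{for all }i.$$

Suppose the formula is satisfiable, with unit solution $y$. Consider the unit circle with center $(0,-(1-t)y)$ in the plane spanned by the first axis and $(0,y)$. Its distance from $(\pm a,0)$ is $\sqrt{1+2r+t^2}-1$. It contains $(0,ty)$, whose distance from each remaining point is at most $\sqrt{r^2+t^2}$. Its deviation is thus at most $r+O(r^2)$.

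Now suppose the formula is unsatisfiable and some unit circle has deviation at most $r+\mu t/10$. Within distance $10a$ of the origin, this circle is an arc of length $O(\sqrt r)$ passing within $2r$ of $(\pm a,0)$. It is therefore a graph $(s,y(s))$ with slope $O(\sqrt r)$, over an interval containing $[-2a,2a]$. Distances to the graph at fixed $s$ exceed Euclidean distances by a factor at most $1+O(r)$. For small $r$ we get

$$|y(\pm a)|\le r+\mu t/5,\qquad q_i^Ty(0)\le t\beta_i+\mu t/5.$$

The latter inequalities imply $|y(0)|\le(1-\mu)t$.

The points of the graph with $s=-a,0,a$ form a triangle of circumradius 1. Its altitude from the middle vertex is half the product of the two adjacent sides, so it is at least $a^2/2=r+t$. But this altitude is at most

$$\big|y(0)-\tfrac12(y(a)+y(-a))\big|\le(1-\mu)t+r+\mu t/5,$$

a contradiction.

*From circles to admissible curves.* Take $\tau=1$ and a rational $V\in[2\pi,2\pi+\varepsilon]$. Each component of a member of $\mathcal M(1-\varepsilon,(1+\varepsilon)V)$ has an arclength parametrization $\gamma$ with $|\gamma''|\le(1-\varepsilon)^{-1}$ almost everywhere, by Lemma 1. Wirtinger's inequality shows that its length is at least $2\pi(1-\varepsilon)$. For small $\varepsilon$ there is thus a single component, of length $2\pi+O(\varepsilon)$.

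Parseval's identity for $\gamma'$ and $\gamma''$ gives $\sum_j(j^4-j^2)|\hat\gamma_j|^2=O(\varepsilon)$. Hence $\sum_{|j|\ge2}|j||\hat\gamma_j|=O(\sqrt\varepsilon)$. So $\gamma$ is within $O(\sqrt\varepsilon)$ of an ellipse traversed with speed $1+O(\sqrt\varepsilon)$, and therefore within $O(\sqrt\varepsilon)$ of a unit circle.

Choose $\varepsilon\le r^4$ and round the points to rational ones with error at most $r^2$. For a satisfiable formula, an algorithm as in Theorem 1 returns $\rho\le r+O(r^2)$ with probability at least $1/2$. For an unsatisfiable formula, every returned $\rho$ is at least $r+\mu r^{3/2}/10-O(r^2)$. These ranges are disjoint for small $r$.

The parameters $r$ and $\varepsilon$ depend only on $\ell$. Running time $O(L^c)$ would therefore decide 3-SAT in time $2^{O((c+1)\nu\log\ell/\ell)}$. For large $\ell$ this contradicts the hypothesis. ■

The degree of the polynomial in Theorem 1 is very large, and the algorithm is not intended for practical use. We have not determined whether the relaxations of reach and volume can be removed, and we have not treated manifolds with boundary.

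## References

1. E. AAMARI, J. KIM, F. CHAZAL, B. MICHEL, A. RINALDO, L. WASSERMAN (2019): *Estimating the reach of a manifold*. Electron. J. Stat., **13**:1359–1399.
2. D. ACHLIOPTAS (2003): *Database-friendly random projections: Johnson–Lindenstrauss with binary coins*. J. Comput. System Sci., **66**:671–687.
3. F. BAN, V. BHATTIPROLU, K. BRINGMANN, P. KOLEV, E. LEE, D. P. WOODRUFF (2019): *A PTAS for $\ell_p$-low rank approximation*. In: Proc. 30th ACM–SIAM Symposium on Discrete Algorithms, pp. 747–766.
4. R. G. BARANIUK, M. B. WAKIN (2009): *Random projections of smooth manifolds*. Found. Comput. Math., **9**:51–77.
5. H. DAL POZ KOUŘIMSKÁ, A. LIEUTIER, M. WINTRAECKEN (2024): *A free lunch: manifolds of positive reach can be smoothed without decreasing the reach*. Preprint.
6. H. FEDERER (1959): *Curvature measures*. Trans. Amer. Math. Soc., **93**:418–491.
7. C. FEFFERMAN (2011): *Interpolation by linear programming I*. Discrete Contin. Dyn. Syst., **30**:477–492.
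8. C. FEFFERMAN, S. IVANOV, Y. KURYLEV, M. LASSAS, H. NARAYANAN (2020): *Reconstruction and interpolation of manifolds I: the geometric Whitney problem*. Found. Comput. Math., **20**:1035–1133.
9. C. FEFFERMAN, S. IVANOV, M. LASSAS, H. NARAYANAN (2019): *Fitting a manifold of large reach to noisy data*. arXiv:1910.05084.
10. C. FEFFERMAN, S. MITTER, H. NARAYANAN (2016): *Testing the manifold hypothesis*. J. Amer. Math. Soc., **29**:983–1049.
11. M. GRÖTSCHEL, L. LOVÁSZ, A. SCHRIJVER (1988): *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer-Verlag.
12. S. HAR-PELED, K. R. VARADARAJAN (2004): *High-dimensional shape fitting in linear time*. Discrete Comput. Geom., **32**:269–288.
13. R. IMPAGLIAZZO, R. PATURI (2001): *On the complexity of $k$-SAT*. J. Comput. System Sci., **62**:367–375.
14. N. MEGIDDO (1990): *On the complexity of some geometric problems in unbounded dimension*. J. Symbolic Comput., **10**:327–334.
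15. R. PANIGRAHY (2004): *Minimum enclosing polytope in high dimensions*. arXiv:cs/0407020.
16. A. M.-C. SO, Y. YE, J. ZHANG (2008): *A unified theorem on SDP rank reduction*. Math. Oper. Res., **33**:910–920.
17. M. STRENG, W. WETTERLING (1994): *Chebyshev approximation of a point set by a straight line*. Constr. Approx., **10**:187–196.
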